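\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ent}{\mathsf H}
\newcommand{\MI}{\mathsf I}
\newcommand{\TV}{\mathrm{TV}}

\title{Optimal rates for robust and private aggregation\\ in density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecu\'e (2006) showed that $\log M/n$ is the optimal rate of model selection aggregation of $M$ densities for the Kullback--Leibler (KL) loss, when the $n$ observations are i.i.d.\ and the procedure is unconstrained. We find the optimal rate when a fraction $\eta\in[0,1]$ of the sample is contaminated and the procedure is $\varepsilon$-differentially private, $\varepsilon\in(0,\infty]$. Up to absolute constants, and for all values of the parameters, it is
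\[
\log M\cdot\min\Big\{1,\ \eta+\frac1n+\frac{\log M}{n\log(1+\varepsilon)}\Big\}.
\]
The oracle inequality has leading constant one and needs no assumption on the densities. We also sharpen the lower bound in the original setting. A procedure with polynomially many possible outputs cannot beat $(\log M)^2/n$ for $n\ge\log M$, and the rate $\log M/n$ requires $\exp(M^{\Omega(1)})$ possible outputs.
\end{abstract}

\section{Introduction}

Fix a $\sigma$-finite measure $\nu$ on a measurable space $(\cX,\cA)$ and a dictionary $f_1,\dots,f_M$, $M\ge2$, of probability densities with respect to $\nu$. Independent observations $X_1,\dots,X_n$ are collected in order to estimate an unknown density $f$, which need not be in the dictionary. Model selection aggregation asks for an estimator whose risk exceeds the loss of the best $f_j$ by as little as possible.

For the KL loss and an i.i.d.\ sample from $f$, the progressive mixture of Catoni \cite{Cat} and Yang \cite{Yang}, which goes back to Barron \cite{Bar}, has excess risk at most $\log M/(n+1)$. Lecu\'e \cite{Lec} proved a matching lower bound for densities on $\mathbb R^d$ bounded by $A>1$, provided that $\log M\le16\min(1,A-1)^2n$. His main theorem states that $\log M/n$ is then an optimal rate in the sense of Tsybakov \cite{Tsy}.

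The progressive mixture is very sensitive to single observations. If $X_1$ is an outlier at which only the best density vanishes, that density receives weight zero at every later step. One may ask whether the optimal rate forces such sensitivity, and what it costs to limit it. We answer these questions for two standard requirements, robustness to contamination and differential privacy. Lecu\'e's rate is the case in which neither is imposed.

Our procedure has two steps. Half of the sample is used to replace the dictionary by densities $h_1,\dots,h_M$ whose ratios are bounded by a power of $M$. On the other half, written here as $X_1,\dots,X_n$ again, we form the tempered weights
\begin{equation}\label{weights}
w_j^{(k)}=\frac{\prod_{i\le k}h_j(X_i)^\beta}{\sum_{l=1}^M\prod_{i\le k}h_l(X_i)^\beta},\qquad k=0,\dots,n-1,
\end{equation}
ignoring observations at which all the $h_j$ vanish. We draw $k$ uniformly from $\{0,\dots,n-1\}$, draw $J_1,\dots,J_s$ independently from $w^{(k)}$, and return
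\begin{equation}\label{esti}
\tilde h_n=\frac1s\,(h_{J_1}+\dots+h_{J_s}).
\end{equation}
With $s$ draws one can take $\beta$ of order $\log s/\log M$. Our main lower bound shows that no estimator improves on the resulting trade-off.

Much of the work on KL aggregation since \cite{Lec} concerns deviation bounds. Butucea et al.\ \cite{BDDF} and van der Hoeven et al.\ \cite{HZC} obtained such bounds under boundedness conditions. For arbitrary dictionaries, Compton et al.\ \cite{CLMQZ} found the optimal rate $\log M\log(1/\delta)/n$ at confidence $1-\delta$ when $f$ is in the dictionary, and bounds with additional logarithms when it is not. These results assume clean data and impose no privacy. Robust selection \cite{Bir,BBS} and private selection \cite{BKSW,AAK} among finitely many densities are known for the Hellinger and total variation distances. There the leading constant exceeds one, and the guarantees do not control the KL loss. In total variation, privacy adds a term $\log M/(n\varepsilon)$. The closest work on the KL loss under privacy is that of Ye, Feldman and Talwar \cite{YFT}, who estimate an unrestricted distribution on a finite alphabet. We know of no earlier optimal rate for KL aggregation of arbitrary densities under either requirement.

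Section~\ref{secmain} defines optimality and states the results. Section~\ref{seclower} proves the lower bounds. Section~\ref{secupper} constructs and analyses the procedure.

\section{Main definition and main results}\label{secmain}

We write $P_f$ for the law with density $f$, $K(f|g)=\int f\log(f/g)\,d\nu\in[0,\infty]$ for the KL divergence, and $\TV(P,P')=\sup_B|P(B)-P'(B)|$. Densities are finite everywhere. The letters $c,C$ denote positive absolute constants, which may change from line to line.

An \emph{estimator} draws a variable $Y$ from a Markov kernel applied to the sample and returns a density $\hat f_n(\cdot\,;Y)$. It may depend on the dictionary and on the parameters of the problem. It need not be a mixture of the $f_j$. Following Dwork et al.\ \cite{DMNS}, it is \emph{$\varepsilon$-private} if
\[
\PP(Y\in B\mid x)\le e^{\varepsilon}\,\PP(Y\in B\mid x')
\]
for all events $B$ and all $x,x'\in\cX^n$ that differ in one coordinate. Let $\cE^{\rm priv}_\varepsilon$ be the class of these estimators, with $\cE^{\rm priv}_\infty$ the class of all estimators. Let $\cE^{\rm fin}_s$ be the class of estimators for which $Y$ ranges over a set of at most $M^s$ elements. Their output is no longer to describe than $s$ indices of the dictionary.

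For $\eta\in[0,1]$, let $\cP_\eta(f)$ be the set of laws $P=P_1\otimes\dots\otimes P_n$ of the sample such that
\[
\frac1n\sum_{i=1}^n\TV(P_i,P_f)\le\eta .
\]
This covers Huber's contamination model, and also $n\eta$ arbitrary fixed outliers at unknown positions. For $\eta=0$ the sample is i.i.d.\ from $f$.

\begin{defn}
Let $\cF(A)$ be the set of Lebesgue densities on $\mathbb R^d$ bounded by $A$. For a class $\cE$ of estimators, set
\[
R_n(M,\eta,\cE)=\sup_{f_1,\dots,f_M\in\cF(A)}\ \inf_{\hat f_n\in\cE}\ \sup_{f}\ \sup_{P\in\cP_\eta(f)}
\Big[\E_PK(f|\hat f_n)-\min_{j}K(f|f_j)\Big],
\]
where $f$ ranges over the elements of $\cF(A)$ with $\min_jK(f|f_j)<\infty$. A quantity $\psi$ is an \textbf{optimal rate of aggregation over $\cE$ at contamination level $\eta$} if $c\,\psi\le R_n(M,\eta,\cE)\le C\psi$.
\end{defn}

For $\eta=0$ and $\cE=\cE^{\rm priv}_\infty$, this is the notion of optimality of \cite{Tsy,Lec}, with absolute constants. For $t\in(0,\infty]$ put
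\[
\psi_n(M,\eta,t)=\log M\cdot\min\Big\{1,\ \eta+\frac1n+\frac{\log M}{n\log(1+t)}\Big\}.
\]
Our main result follows from Theorems~\ref{theosimple}, \ref{theohyper} and~\ref{theoupper}.

\begin{theo}\label{theomain}
Let $A\ge1$, $d\ge1$, $M\ge2$, $n\ge1$, $\eta\in[0,1]$ and $\varepsilon\in(0,\infty]$. Then
\[
c\,\psi_n(M,\eta,\varepsilon)\le R_n(M,\eta,\cE^{\rm priv}_\varepsilon)\le C\,\psi_n(M,\eta,\varepsilon).
\]
The upper bound is attained by a convex combination of $f_1,\dots,f_M$. It holds for arbitrary densities on any space $(\cX,\cA,\nu)$.
\end{theo}

Taking $\eta=0$ and $\varepsilon=\infty$ gives the rate of \cite[Theorem~1]{Lec}, with no condition linking $M$, $n$ and $A$. The same rate is attainable with a bounded number of outliers. More generally, contamination costs exactly $\eta\log M$ in order, although the log-likelihood ratios are unbounded. For $\varepsilon\le1$, privacy costs $(\log M)^2/(n\varepsilon)$. For larger $\varepsilon$ the cost decreases only like $1/\log\varepsilon$, so privacy is free only once $\varepsilon$ is a positive power of $M$.

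The same function governs the number of possible outputs.

\begin{theo}\label{theofinite}
Let $A,d,M,n,\eta$ be as in Theorem~\ref{theomain}, and let $s\ge2$ be an integer. Then
\[
R_n(M,\eta,\cE^{\rm fin}_s)\ge c\,\psi_n(M,\eta,s).
\]
If $n\le M^\gamma$ for some $\gamma\ge1$, then also $R_n(M,\eta,\cE^{\rm fin}_s)\le C\gamma\,\psi_n(M,\eta,s)$.
\end{theo}

For $\eta=0$ this refines the lower bound of \cite{Lec} in its own setting. Suppose that a procedure with at most $M^s$ outputs has excess risk at most $b\log M/n$ for every dictionary, at some $n>b/c$. Then necessarily $1+s\ge M^{c/b}$. For $n\ge\log M$, any rule that chooses among polynomially many candidates has worst-case excess risk at least of order $(\log M)^2/n$. This applies, for instance, to a choice among the midpoints $(f_j+f_l)/2$ after any smoothing that does not depend on the data.

All our bounds are in expectation, and we do not optimize the constants. The procedure of Theorem~\ref{theomain} uses the value of $\eta$. We do not treat approximate differential privacy, or contamination chosen after seeing the clean sample.

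\section{Lower bounds}\label{seclower}

Our examples are laws on a finite alphabet containing a distinguished symbol $0$. We assign disjoint unit cubes of $\mathbb R^d$ to the symbols and spread the mass of each symbol uniformly over its cube. Every law on the alphabet then becomes a density in $\cF(1)\subseteq\cF(A)$. By averaging over the positions inside the cubes, an estimator defines a kernel from strings of $n$ symbols to $Y$. This kernel is $\varepsilon$-private if the estimator is.

We use two standard facts, in which $\Ent$ denotes entropy and $\MI$ mutual information.

\begin{lem}\label{leminfo}
Let $Y$ be the output of an estimator applied to random symbols $Z_1,\dots,Z_n$.
\begin{enumerate}
\item[(a)] Let $\xi$ be a random index with finitely many values, and let the $P_\xi$ be laws on the alphabet. Suppose that $Z$ has law $P_\xi$ given $(\xi,Y)$. Then
\[
\E K(P_\xi|\hat f_n)\ge\Ent(Z\mid Y)-\Ent(Z\mid\xi).
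\]
\item[(b)] Let $N=\#\{i:Z_i\ne0\}$. If the estimator is $\varepsilon$-private, $\varepsilon<\infty$, then $\MI(Z_1,\dots,Z_n;Y)\le\varepsilon\,\E N$, whatever the joint law of the $Z_i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\hat p(z)$ be the integral of $\hat f_n$ over the cube of $z$. Jensen's inequality on each cube gives $\E K(P_\xi|\hat f_n)\ge\E[-\log\hat p(Z)]-\Ent(Z\mid\xi)$. Since $\hat p$ is a function of $Y$ with total mass at most one, $\E[-\log\hat p(Z)]\ge\Ent(Z\mid Y)$.

(b) Let $Q_z$ be the law of $Y$ on the input string $z$, and $Q_0$ its law on the zero string. Changing one symbol at a time gives $Q_z\le e^{\varepsilon N(z)}Q_0$, so $K(Q_z|Q_0)\le\varepsilon N(z)$. The mutual information is at most the mean of $K(Q_z|Q_0)$.
\end{proof}

We first treat the terms that already appear when $f$ belongs to the dictionary.

\begin{theo}\label{theosimple}
For every class $\cE$,
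\[
R_n(M,\eta,\cE)\ge\max\Big\{\eta,\frac1{4n}\Big\}\log M .
\]
For every $\varepsilon<\infty$,
\[
R_n(M,0,\cE^{\rm priv}_\varepsilon)\ge\frac{\log M}2\min\Big\{1,\frac{\log M}{2n\varepsilon}\Big\}.
\]
\end{theo}

\begin{proof}
Take the dictionary $(1-\alpha)\delta_0+\alpha\delta_j$, $1\le j\le M$, and let the true index $\xi$ be uniform. By Lemma~\ref{leminfo}(a), the mean excess risk is at least $\alpha\Ent(\xi\mid Y)$.

For $\alpha=\eta$, all observations may be drawn from $\delta_0$, and then $\Ent(\xi\mid Y)=\log M$. For $\alpha=1/(2n)$ and clean data, all symbols are zero with probability at least $1/2$, independently of $\xi$. Hence $\Ent(\xi\mid Y)\ge\frac12\log M$. For $\alpha=\min\{1,\log M/(2n\varepsilon)\}$, clean data and an $\varepsilon$-private estimator, Lemma~\ref{leminfo}(b) gives $\Ent(\xi\mid Y)\ge\log M-\varepsilon n\alpha\ge\frac12\log M$.
\end{proof}

This example is too weak for large $\varepsilon$ and for $\cE^{\rm fin}_s$, because the estimator need only report one index. In the next example each informative observation carries many labels. The oracle uses one of them, and the estimator does not know which.

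\begin{theo}\label{theohyper}
Let $1\le t<\infty$, and let $\cE$ be $\cE^{\rm priv}_t$ or $\cE^{\rm fin}_t$. Then
\[
R_n(M,0,\cE)\ge\frac{\log M}{8}\min\Big\{1,\frac{\log M}{112\,n\log(1+t)}\Big\}.
\]
\end{theo}

\begin{proof}
Let $q$ be the power of two in $[32t,64t)$, so that $\log q\le7\log(1+t)$. If $q>\sqrt M$, then $\log M\le14\log(1+t)$ and the claim follows from the bound $\log M/(4n)$ of Theorem~\ref{theosimple}. Assume now that $q\le\sqrt M$, and set
\[
r=\Big\lfloor\frac{\log M}{2\log q}\Big\rfloor,\qquad L=\lfloor\sqrt M\rfloor,\qquad \alpha=\min\Big\{1,\frac r{4n}\Big\}.
\]
Then $r\ge1$, $q^rL\le M$, $\log L\ge\frac14\log M$, and $\log M/(4\log q)\le r\le\log M$.

\emph{The laws.} Let $V=\mathbb F_q^r$. For $\ell\in V\setminus\{0\}$ and $b\in\mathbb F_q$, the hyperplane $S(\ell,b)=\{x\in V:\ell\cdot x=b\}$ has $q^{r-1}$ points. The nonzero symbols of the alphabet are the triples $(\ell,b,y)$, where $y$ is a map from $S(\ell,b)$ to $\{1,\dots,L\}$.

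For $v\in V$ and $\theta:V\to\{1,\dots,L\}$, define $P_{v,\theta}$ as follows. With probability $1-\alpha$ the symbol is $0$. Otherwise $\ell$ is uniform on $V\setminus\{0\}$, $b=\ell\cdot v$, and $y$ is the restriction $\theta_S$ of $\theta$ to $S=S(\ell,b)$.

The dictionary consists of laws $P'_{v,k}$, for $v\in V$ and $1\le k\le L$, repeated if necessary to have $M$ members. The law $P'_{v,k}$ is defined like $P_{v,\theta}$, except that $y$ is uniform among the maps with $y(v)=k$. Thus
\begin{equation}\label{oracle}
K(P_{v,\theta}|P'_{v,\theta(v)})=\alpha(q^{r-1}-1)\log L .
\end{equation}

\emph{The risk as an entropy.} Let $v$ and $\theta$ be independent and uniform, and draw the sample from $P_{v,\theta}$. Let $U$ be the sample with the components $y$ erased, and let $N$ be the number of nonzero symbols. Generate a fresh symbol $Z$ with a fresh coin and a fresh direction $\ell$, and write $b=\ell\cdot v$ and $S=S(\ell,b)$. The coin and the direction contribute equally to $\Ent(Z\mid Y)$ and to $\Ent(Z\mid v,\theta)$. Lemma~\ref{leminfo}(a) therefore gives
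\begin{equation}\label{entrisk}
\E K(P_{v,\theta}|\hat f_n)\ge\alpha\,\Ent(b,\theta_S\mid Y,\ell)\ge\alpha\,\Ent(\theta_S\mid Y,\ell,b,U).
\end{equation}

\emph{Bounding the entropy.} In this paragraph we condition on $U=u$. The map $\theta$ is still uniform, and the sample is a function of $(u,\theta)$. Hence $v$, $\ell$ and the pair $(\theta,Y)$ are independent. Moreover $v$ is uniform on an affine subspace of dimension at least $r-N$.

Order $V$ arbitrarily and put
\[
\iota_x=\log L-\Ent\big(\theta(x)\mid Y,(\theta(x'))_{x'<x}\big)\in[0,\log L].
\]
By the chain rule, $\sum_x\iota_x=I_u$, where $I_u=\MI(\theta;Y\mid U=u)$. Since conditioning reduces entropy, every fixed set $S_0\subseteq V$ satisfies
\[
\Ent(\theta_{S_0}\mid Y)\ge\sum_{x\in S_0}(\log L-\iota_x).
\]
For $x\ne v$, the event $\ell\cdot(x-v)=0$ has probability at most $1/q$. So $\PP(x\in S)\le1/q+\PP(v=x)$ for every $x$. The sum $\sum_x\iota_x\PP(v=x)$ is at most $I_u/q$ if $N<r$, and at most $\log L$ in any case. As $(\ell,b)$ is independent of $(\theta,Y)$, we obtain
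\begin{equation}\label{shearer}
\Ent(\theta_S\mid Y,\ell,b,U=u)\ge q^{r-1}\log L-\frac{2I_u}{q}-\mathbf 1_{\{N\ge r\}}\log L .
\end{equation}

\emph{Conclusion.} We now average over $U$. Since $\E N\le r/4$, we have $\PP(N\ge r)\le1/4$. For an estimator in $\cE^{\rm fin}_t$, $I_u\le t\log M$. For an estimator in $\cE^{\rm priv}_t$, Lemma~\ref{leminfo}(b) applied given $U=u$ yields $I_u\le tN$. In both cases $\E I_U\le t\log M$, and so
\[
\frac{2\,\E I_U}q\le\frac{\log M}{16}\le\frac{\log L}4 .
\]
By (\ref{oracle}), (\ref{entrisk}) and (\ref{shearer}), the mean excess risk is at least
\[
\alpha\Big(1-\frac14-\frac14\Big)\log L\ge\frac\alpha8\log M .
\]
Finally, $r/(4n)\ge\log M/(112\,n\log(1+t))$.
\end{proof}

The lower bounds in Theorems~\ref{theomain} and~\ref{theofinite} follow by taking the largest of these bounds, since $R_n$ is nondecreasing in $\eta$. For the privacy term we use Theorem~\ref{theohyper} if $1\le\varepsilon<\infty$. If $\varepsilon<1$ we use Theorem~\ref{theosimple} and $\log(1+\varepsilon)\ge\varepsilon/2$.

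\begin{rem}
Theorem~\ref{theosimple} combines known devices. Rare symbols drive the deviation lower bounds of \cite{Mou,HOE}. The privacy step is a packing argument \cite{HT}, and the scale $\log M/(n\varepsilon)$ also appears in \cite{YFT}. In Theorem~\ref{theohyper}, inequality (\ref{shearer}) follows the proof of Shearer's lemma \cite{CGFS}. The idea that a learner may have to retain much irrelevant information because it cannot recognize the relevant part appears in Brown et al.\ \cite{BBFST}.
\end{rem}

\section{Upper bounds}\label{secupper}

In this section $(\cX,\cA,\nu)$ and the densities are arbitrary. We first analyse (\ref{esti}) for densities with bounded ratios, and then reduce the general case to this one.

\subsection{Sampling from tempered weights}

The next lemma says that tempering compensates for the whole error made by replacing a mixture with $s$ of its components. Its left side is the multi-sample objective used in \cite{BGS,MAD}.

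\begin{lem}\label{lemsample}
Let $s\ge2$, and let $U,U_1,\dots,U_s$ be i.i.d.\ with values in an interval of length $\Lambda>0$. If
\begin{equation}\label{beta}
0<\beta\le\min\Big\{\frac14,\frac{\log s}{24\Lambda}\Big\},
\end{equation}
then
\[
\E\log\Big(\frac1s\sum_{i=1}^se^{U_i}\Big)\ge\frac1\beta\log\E e^{\beta U}.
\]
\end{lem}

\begin{proof}
After adding a constant to $U$, we may assume that $R=e^{4\beta U}$ has mean one. With $b=s^{1/6}\ge e^{4\beta\Lambda}$, we then have $R\in[1/b,b]$. Let $\bar R$ be the average of the $e^{4\beta U_i}$. Since $4\beta\le1$, the power mean inequality bounds the left side from below by $(4\beta)^{-1}\E\log\bar R$. It remains to prove that $\E\log\bar R\ge4\log\E R^{1/4}$.

For $y\in[1/b,b]$,
\[
y-1-\log y=\int_1^y\frac{x-1}{x}\,dx\le\frac b2(y-1)^2,
\qquad
y^{1/4}\le1+\frac{y-1}4-\frac{3(y-1)^2}{32b^2},
\]
the second bound by Taylor's formula. Hence
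\[
\E\log\bar R\ge-\frac{b}{2s}\operatorname{Var}R,\qquad
4\log\E R^{1/4}\le-\frac3{8b^2}\operatorname{Var}R .
\]
The claim follows because $b^3=\sqrt s\le3s/4$.
\end{proof}

We combine this lemma with the telescoping argument of \cite{Bar,Cat,Yang}. Privacy comes from the exponential mechanism of McSherry and Talwar \cite{MT}.

\begin{theo}\label{theobounded}
Let $h_1,\dots,h_M$ be densities with $h_j\le e^\Lambda h_l$ everywhere, for all $j,l$. Let $s\ge2$ and let $\beta$ satisfy (\ref{beta}). Then the estimator (\ref{esti}) is $(2s\beta\Lambda)$-private and belongs to $\cE^{\rm fin}_s$. For every density $f$ and independent observations with laws $P_1,\dots,P_n$,
\[
\E K(f|\tilde h_n)\le\min_jK(f|h_j)+\frac{\log M}{\beta n}+\frac{2\Lambda}n\sum_{i=1}^n\TV(P_i,P_f).
\]
\end{theo}

\begin{proof}
The output is $Y=(J_1,\dots,J_s)$. We set $h_l/h_j=1$ at points where all the densities vanish. Changing one observation multiplies each ratio $w_l^{(k)}/w_j^{(k)}$ by at most $e^{2\beta\Lambda}$, hence each weight by at most $e^{2\beta\Lambda}$. This proves privacy.

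Fix $j$ with $K(f|h_j)<\infty$; if there is none, the inequality is trivial. Define
\[
g_k(x)=\frac1\beta\log\sum_{l=1}^Mw_l^{(k)}\Big(\frac{h_l(x)}{h_j(x)}\Big)^\beta\in[-\Lambda,\Lambda].
\]
Given the sample, $k$ and $x$, apply Lemma~\ref{lemsample} to $U_i=\log(h_{J_i}(x)/h_j(x))$. After integration this gives
\[
K(f|h_j)-\E K(f|\tilde h_n)\ge\frac1n\sum_{k=0}^{n-1}\E\int g_k\,dP_f .
\]
Since $g_k$ depends only on $X_1,\dots,X_k$,
\[
\E\int g_k\,dP_f\ge\E g_k(X_{k+1})-2\Lambda\,\TV(P_{k+1},P_f).
\]
To conclude, note that
\[
\sum_{k=0}^{n-1}g_k(X_{k+1})=\frac1\beta\log\Big(\frac1M\sum_{l=1}^M\prod_{i=1}^n\Big(\frac{h_l(X_i)}{h_j(X_i)}\Big)^\beta\Big)\ge-\frac{\log M}\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theofinite}]
The constant estimator $\bar f=M^{-1}\sum_jf_j$ has excess risk at most $\log M$. This settles the case in which the minimum in $\psi_n$ equals one.

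Otherwise take $h_j=(nf_j+\bar f)/(n+1)$. Then $K(f|h_j)\le K(f|f_j)+1/n$, and Theorem~\ref{theobounded} applies with $\Lambda=\log(nM+1)\le3\gamma\log M$. With the largest $\beta$ allowed by (\ref{beta}), the excess risk is at most
\[
\frac1n+\frac{\log M}n\Big(4+\frac{24\Lambda}{\log s}\Big)+2\Lambda\eta\le C\gamma\,\psi_n(M,\eta,s).\qedhere
\]
\end{proof}

\subsection{Reduction to ratios bounded by a power of $M$}

The smoothing just used leaves a term $\log n$ in $\Lambda$. We remove it by smoothing towards a mixture estimated from $m\ge1$ preliminary observations. The construction has a parameter $\tau\ge1$, and we put
\[
a=48M^3\tau,\qquad p=\frac a{8\tau}=6M^3 .
\]

Let $\Delta$ be the open simplex of $\mathbb R^M$, equipped with its $(M-1)$-dimensional Lebesgue measure, and let $e_1,\dots,e_M$ be its vertices. Write $f_w=\sum_jw_jf_j$. Let $u(x)$ be the probability vector proportional to $(f_1(x),\dots,f_M(x))$, or the uniform vector if all these values vanish. For $w\in\Delta$ define the penalized log-likelihood and its population version,
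\begin{align*}
F(w)&=\sum_{i=1}^m\log\langle w,u(X_i)\rangle+a\sum_{j=1}^M\log w_j,\\
\bar F(w)&=m\int\log\langle w,u(x)\rangle\,dP_f(x)+a\sum_{j=1}^M\log w_j .
\end{align*}
Both are smooth and strictly concave, and tend to $-\infty$ at the boundary of $\Delta$. Let $\hat w$ and $w^\circ$ be their respective maximizers, and set
\[
G(w)=F(\hat w)-F(w),\qquad\bar G(w)=\bar F(w^\circ)-\bar F(w).
\]
We draw $W\in\Delta$ with density proportional to $(a+G(w))^{-p}$. The new dictionary is
\begin{equation}\label{newdict}
h_j=\begin{cases}(1-M^{-5})f_j+M^{-5}f_W&\text{if }W_j\ge1/(e^2M),\\ f_W&\text{otherwise.}\end{cases}
\end{equation}

\begin{theo}\label{theoreduce}
The draw of $W$ is $(1/\tau)$-private, and $h_j\le e^2M^6h_l$ everywhere, for all $j,l$. If the observations are independent and $\sum_{i\le m}\TV(P_i,P_f)\le\tau$, then
\[
\E\min_jK(f|h_j)\le\min_jK(f|f_j)+\frac{C\tau}m .
\]
\end{theo}

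We prepare the proof with some identities and two lemmas. Let $\mu$ be $m$ times the law of $u(X)$ under $P_f$, plus $a\sum_j\delta_{e_j}$. Then $\bar F(w)=\int\log\langle w,u\rangle\,d\mu(u)$. Put
\[
z_w(u)=\frac{\langle w,u\rangle}{\langle w^\circ,u\rangle}-1 .
\]
The first-order condition at $w^\circ$ gives
\begin{equation}\label{foc}
\int z_w\,d\mu=0,\qquad \bar G(w)=\int\big(z_w-\log(1+z_w)\big)\,d\mu .
\end{equation}
The same identity holds for $G$, with the empirical law and with $\hat w$ in place of $w^\circ$. Its integrand is nonnegative, so we may keep only the atom at $e_j$. This gives $G(w)\ge a(y-1-\log y)$ for $y=w_j/\hat w_j$. Since $|\log y|\le y-\log y$ for all $y>0$,
\begin{equation}\label{logdist}
\rho(w,\hat w)\le1+\frac{G(w)}a,\qquad\text{where }\rho(w,w')=\max_j\Big|\log\frac{w_j}{w'_j}\Big| .
\end{equation}
Note that $\rho$ is a metric, and that $|\log(\langle w,u\rangle/\langle w',u\rangle)|\le\rho(w,w')$ for every probability vector $u$.

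Both lemmas compare integrals under a homothety of the simplex. This device was used by Blum and Kalai \cite{BK}, and in \cite[Theorem~2]{CLMQZ} to bound the local entropy of mixtures. Lemma~\ref{lemdev} combines it with an exponential moment argument of PAC-Bayesian type \cite{Cat,Zha}.

\begin{lem}\label{lemmech}
The draw of $W$ is $(1/\tau)$-private. For every fixed sample, $\E\,G(W)^4\le C(M\tau)^4$.
\end{lem}

\begin{proof}
Let $F'$ and $G'$ correspond to a sample in which one observation is changed. By (\ref{logdist}),
\[
G(w)\le F'(\hat w)-F'(w)+2\rho(w,\hat w)\le G'(w)+\frac2a\big(a+G(w)\big).
\]
Thus $(1-2/a)(a+G)\le a+G'$, and the same holds with $G$ and $G'$ exchanged. Therefore $|\log(a+G)-\log(a+G')|\le4/a$. After normalization, the two densities of $W$ differ by a factor at most $e^{8p/a}=e^{1/\tau}$.

For $0<\lambda\le1$, the map $w\mapsto\hat w+\lambda(w-\hat w)$ sends $\Delta$ into itself and has Jacobian at least $\lambda^M$. By convexity, the value of $G$ at the image of $w$ is at most $\lambda G(w)$. Hence $\int(a+G)^{-p}\ge\lambda^M\int(a+\lambda G)^{-p}$, that is,
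\[
\E\Big(\frac{a+G(W)}{a+\lambda G(W)}\Big)^p\le\lambda^{-M}.
\]
The fraction is nondecreasing in $G(W)$. Take $\lambda=1/y$ with $y\ge1$, and recall that $8M\tau=aM/p$ and $p\ge6M$. Markov's inequality gives
\[
\PP\big(G(W)\ge8M\tau y\big)\le y^M\Big(\frac{1+M/p}{1+My/p}\Big)^p\le\Big(\frac{ey}{(1+y/6)^6}\Big)^M .
\]
This probability is therefore at most $\min\{1,6^6e\,y^{-5}\}$, which implies the moment bound.
\end{proof}

\begin{lem}\label{lemdev}
Suppose that $X_1,\dots,X_m$ are i.i.d.\ from $f$. There is a function $\Gamma\ge0$ of $u(X_1),\dots,u(X_m)$, with $\E\Gamma^4\le CM^4$, such that for all $w\in\Delta$,
\[
\bar G(w)\le288\,\big(\Gamma+G(w)\big)\Big(2+\frac{\Gamma+G(w)}a\Big).
\]
\end{lem}

\begin{proof}
The function $\varphi(z)=z^2/(1+|z|)$ is even and convex, and $\varphi(\lambda z)\le\lambda^2\varphi(z)$ for $\lambda\ge1$. Put
\[
\Phi(w)=\int\varphi(z_w)\,d\mu,\qquad T(w)=F(w)-F(w^\circ).
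\]
Then $\Phi$ is bounded and convex, $\Phi(w^\circ)=0$, and $T$ is concave.

\emph{Exponential moments.} By independence, the bound $y\le e^{y-1}$ and (\ref{foc}), every real $\lambda$ satisfies
\[
\E e^{\lambda T(w)}\le\exp\int\big((1+z_w)^\lambda-1-\lambda z_w\big)\,d\mu .
\]
For $\lambda=1/2$, the integrand is $-\frac12(\sqrt{1+z_w}-1)^2\le-\varphi(z_w)/8$. For $\lambda=-1$ it is $z_w^2/(1+z_w)$, which is at most $3\varphi(z_w)$ when $z_w\ge-1/2$. Consequently
\begin{equation}\label{mgf}
\E e^{T(w)/2}\le e^{-\Phi(w)/8}\ \text{ for all }w,\qquad
\E e^{-T(w)}\le e^{3\Phi(w)}\ \text{ if }z_w\ge-\tfrac12\text{ everywhere}.
\end{equation}

\emph{Definition of $\Gamma$.} Let $I=\int_\Delta e^{-\Phi/16}$. Let $\kappa$ have density $e^{-\Phi/16}/I$, independently of the sample, and write $\E_\kappa$ for integration over $\kappa$ alone. The homothety with centre $w^\circ$ and ratio $1/2$ gives $I\ge2^{-M}\int_\Delta e^{-\Phi/32}$. So $\E_\kappa e^{\Phi(\kappa)/32}\le2^M$, and $\E_\kappa\Phi(\kappa)\le32M$.

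The point $\kappa'=(w^\circ+\kappa)/2$ satisfies $z_{\kappa'}\ge-1/2$ and $\E_\kappa\Phi(\kappa')\le16M$. Define
\[
B_1=\frac1I\int_\Delta e^{T(w)/2+\Phi(w)/16}\,dw,\qquad B_2=-\E_\kappa T(\kappa').
\]
The first part of (\ref{mgf}) gives $\E B_1\le1$. The second part and Jensen's inequality give $\E\exp(B_2-3\E_\kappa\Phi(\kappa'))\le1$, hence $\E e^{B_2}\le e^{48M}$. It follows that
\[
\Gamma=6(\log B_1)_++2(B_2)_++8M
\]
satisfies $\E\Gamma^4\le CM^4$.

\emph{A uniform bound.} Fix $w\in\Delta$ and let $\zeta=(w+w^\circ+\kappa)/3=w/3+2\kappa'/3$. Concavity gives $T(\zeta)\ge T(w)/3+2T(\kappa')/3$. Since $z_w=3z_\zeta-z_\kappa$, we have
\[
\varphi(z_w)\le\tfrac12\varphi(6z_\zeta)+\tfrac12\varphi(2z_\kappa),
\]
and so $\Phi(w)\le18\Phi(\zeta)+2\Phi(\kappa)$.

Restrict the integral defining $B_1$ to the image of the map $\kappa\mapsto\zeta$, and use $e^{-\Phi(\kappa)/16}\le1$. This gives $B_1\ge3^{-M}\E_\kappa e^{T(\zeta)/2+\Phi(\zeta)/16}$. By Jensen's inequality,
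\[
\log B_1+M\log3\ge\frac{T(w)}6-\frac{B_2}3+\frac{\Phi(w)-64M}{288}.
\]
As $6\log3+4/3\le8$, we have shown that
\begin{equation}\label{unif}
T(w)+\frac{\Phi(w)}{48}\le\Gamma\qquad\text{for all }w\in\Delta .
\end{equation}

\emph{From $\Phi$ to $\bar G$.} Write $S=\Gamma+G(w)$. Since $-T(w)\le G(w)$, inequality (\ref{unif}) gives $\Phi(w)\le48S$. It also gives $G(w^\circ)=T(\hat w)\le\Gamma$. Applying (\ref{logdist}) to $w$ and to $w^\circ$, we get
\[
-\log(1+z_w)\le\rho(w,w^\circ)\le2+S/a .
\]
Where $z_w\ge-1/2$, we have $z_w-\log(1+z_w)\le z_w^2/(1+z_w)\le3\varphi(z_w)$. Where $z_w<-1/2$, we have $\varphi(z_w)\ge1/6$ and $z_w-\log(1+z_w)\le2+S/a$. By (\ref{foc}),
\[
\bar G(w)\le6(2+S/a)\Phi(w)\le288\,S\,(2+S/a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theoreduce}]
Privacy is part of Lemma~\ref{lemmech}. Definition (\ref{newdict}) gives $M^{-5}f_W\le h_j\le e^2Mf_W$ for every $j$, which proves the ratio bound.

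We handle contamination through the known link between privacy and robustness \cite{DL}. The procedure depends on the sample only through the vectors $u(X_i)$. Couple them maximally, and independently in $i$, with the vectors of an i.i.d.\ sample from $f$. The number $N$ of disagreements satisfies
\[
\E e^{N/\tau}\le\exp\big(\tau(e^{1/\tau}-1)\big)\le e^{e-1}.
\]
Let $G_0$ and $\Gamma$ be the function $G$ and the variable of Lemma~\ref{lemdev} computed from the clean sample. Given both samples, the density of $W$ is at most $e^{N/\tau}$ times the density that the clean sample would produce. Lemma~\ref{lemmech} thus gives $\E\,G_0(W)^4\le C(M\tau)^4$. Lemma~\ref{lemdev} holds for all $w$ simultaneously, so we may evaluate it at $W$. Since $a\ge M\tau$, we get
\begin{equation}\label{second}
\E\,\bar G(W)^2\le C(M\tau)^2 .
\end{equation}

Let $*$ be an index minimizing $K(f|f_j)$. We may assume that $K(f|f_*)<\infty$. For $w\in\Delta$, put
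\[
D(w)=m\big[K(f|f_w)-K(f|f_*)\big],\qquad w'=(1-1/M)w+e_*/M .
\]
By convexity of the KL divergence, $m[K(f|f_w)-K(f|f_{w'})]\ge D(w)/M$. Moreover,
\[
\sum_j\log\frac{w'_j}{w_j}\ge(M-1)\log\Big(1-\frac1M\Big)-\log(Mw_*)\ge-1-\log(Mw_*).
\]
Since $\bar G(w)\ge\bar F(w')-\bar F(w)$, it follows that
\begin{equation}\label{barrier}
D(w)\le M\big[\bar G(w)+a+a\log(Mw_*)\big].
\end{equation}

If $W_*<1/(e^2M)$, then $h_*=f_W$, and (\ref{barrier}) gives
\[
m\big[K(f|h_*)-K(f|f_*)\big]\le M\big(\bar G(W)-a\big)\le\frac{M\bar G(W)^2}a .
\]
Otherwise, convexity, (\ref{barrier}) and $1+\log M\le M$ give
\[
m\big[K(f|h_*)-K(f|f_*)\big]\le M^{-5}D(W)\le M^{-4}\big(\bar G(W)+aM\big).
\]
Both final bounds are nonnegative. By (\ref{second}) and $a=48M^3\tau$, each has expectation at most $C\tau$.
\end{proof}

\subsection{The oracle inequality}

\begin{theo}\label{theoupper}
Let $f_1,\dots,f_M$ be densities on $(\cX,\cA,\nu)$, and let $n\ge1$, $\eta\in[0,1]$ and $\varepsilon\in(0,\infty]$. There is an $\varepsilon$-private estimator $\tilde f_n$, with values in the convex hull of the dictionary, such that for every density $f$ and every $P\in\cP_\eta(f)$,
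\[
\E_PK(f|\tilde f_n)\le\min_jK(f|f_j)+C\,\psi_n(M,\eta,\varepsilon).
\]
\end{theo}

\begin{proof}
If the minimum in $\psi_n$ equals one, return the uniform mixture $\bar f$. Otherwise $n\ge2$. Set
\[
m=\lfloor n/2\rfloor,\qquad t=\min\{\varepsilon,M\},\qquad\tau=1+\frac1t+n\eta,
\]
\[
\Lambda=2+6\log M,\qquad s=\big\lceil\sqrt{1+t}\,\big\rceil\ge2,\qquad\beta=\frac{\log(1+t)}{48\Lambda}.
\]
Condition (\ref{beta}) holds, because $\log(1+t)\le2\log s$ and $\log(1+t)\le\Lambda$. Build the dictionary (\ref{newdict}) from the first $m$ observations. Let $\tilde f_n$ be the estimator (\ref{esti}) for this dictionary and the remaining $n-m$ observations.

The draw of $W$ is $t$-private, since $1/\tau\le t$. Given $W$, the second step is private at level
\[
2s\beta\Lambda\le\tfrac1{12}\sqrt{1+t}\,\log(1+t)\le t .
\]
Each observation enters only one step, and the second step sees the first only through $W$. Hence the output $(W,J_1,\dots,J_s)$ is $\varepsilon$-private.

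The two parts of the sample are independent. Apply Theorem~\ref{theobounded} conditionally on $W$, and then Theorem~\ref{theoreduce}. This gives
\[
\E_PK(f|\tilde f_n)\le\min_jK(f|f_j)+\frac{C\tau}m+\frac{48\Lambda\log M}{(n-m)\log(1+t)}+\frac{2\Lambda n\eta}{n-m}.
\]
We have $n-m\ge m\ge n/3$, $\Lambda\le9\log M$, and
\[
\frac1t\le\frac1{\log(1+t)}\le\frac1{\log(1+\varepsilon)}+\frac1{\log M}.
\]
The remainder is therefore at most $C\psi_n(M,\eta,\varepsilon)$. This proves the theorem, and with it Theorem~\ref{theomain}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAK} I.~Aden-Ali, H.~Ashtiani and G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. \emph{ALT}, 2021.

\bibitem{BBS} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.

\bibitem{Bar} A.~Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, Springer, 1987.

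\bibitem{Bir} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.

\bibitem{BK} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning} 35, 1999.

\bibitem{BBFST} G.~Brown, M.~Bun, V.~Feldman, A.~Smith and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.

\bibitem{BKSW} M.~Bun, G.~Kamath, T.~Steinke and Z.~S.~Wu. Private hypothesis selection. \emph{NeurIPS}, 2019. arXiv:1905.13229.

\bibitem{BGS} Y.~Burda, R.~Grosse and R.~Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.

\bibitem{BDDF} C.~Butucea, J.-F.~Delmas, A.~Dutfoy and R.~Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback--Leibler loss. arXiv:1601.05686, 2016.

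\bibitem{Cat} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Lecture Notes in Mathematics 1851, Springer, 2004.

\bibitem{CGFS} F.~Chung, R.~Graham, P.~Frankl and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.

\bibitem{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.

\bibitem{HOE} D.~van der Hoeven, J.~Olkhovskaia and T.~van Erven. Nearly minimax discrete distribution estimation in Kullback--Leibler divergence with high probability. arXiv:2507.17316, 2025.

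\bibitem{HZC} D.~van der Hoeven, N.~Zhivotovskiy and N.~Cesa-Bianchi. High-probability risk bounds via sequential predictors. Preprint, 2023.

\bibitem{Lec} G.~Lecu\'e. Lower bounds and aggregation in density estimation. \emph{J. Mach. Learn. Res.} 7, 2006. arXiv:math/0603448.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{MAD} W.~Morningstar, A.~Alemi and J.~Dillon. PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. \emph{AISTATS}, 2022.

\bibitem{Mou} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem{Tsy} A.~Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.

\bibitem{Yang} Y.~Yang. Mixing strategies for density estimation. \emph{Ann. Statist.} 28, 2000.

\bibitem{YFT} J.~Ye, V.~Feldman and K.~Talwar. Instance-optimality for private KL distribution estimation. arXiv:2505.23620, 2025.

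\bibitem{Zha} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.

\end{thebibliography}

\end{document}
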